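# HOW MUCH OF A COUNTSKETCH HAS TO BE LEARNED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned CountSketch chooses the positions of its non-zero entries from data. The greedy method of Liu et al. (2020) optimizes all $n$ positions, and then needs a second, random sketch to recover worst-case guarantees. We ask how many positions have to be learned at all.

For subspace embeddings we answer this question, including the leading constant. Draw a classical CountSketch with $m$ rows, fix a $d$-dimensional subspace, and put $\kappa=d^2/(2\epsilon^2m)$. When $d$ and $\epsilon^2m/d$ are large, a one-pass algorithm turns the sketch into an $\epsilon$-embedding by moving at most $(1+o(1))\kappa$ entries in expectation. In particular, $O(d/\epsilon^2)$ rows and $O(d)$ learned positions suffice. The repaired sketch keeps the classical second-moment guarantees on all other inputs, up to a factor $1+o(1)$. On some subspaces, no method can change asymptotically fewer columns.

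The analysis also gives an exact birthday law for the classical sketch: its worst-case probability of being an $\epsilon$-embedding is $\exp(-(1+o(1))\kappa+o(1))$, even far below the quadratic threshold. We apply the repaired sketch to regression, low-rank approximation (LRA), and $k$-means clustering.

## 1 INTRODUCTION

An algorithm that is run on many related inputs can be tuned to them. Sketching is a natural place to do this, because one sketch matrix is typically built once and applied many times.

CountSketch has a single non-zero entry per column, so it can be applied in time proportional to the number of non-zeros of the input. Its weakness is collisions. Embedding a $d$-dimensional subspace takes order $d^2/\epsilon^2$ rows, whereas a Gaussian sketch needs only order $d/\epsilon^2$.

Liu et al. (2020) avoid harmful collisions by learning the position of every non-zero entry. This is the slowest part of their training. It also removes the randomness on which the worst-case guarantees rest, so they compare or concatenate the learned sketch with a classical one. Yet most positions of a random sketch do no harm. This suggests starting from a classical sketch and asking *how many of its entries must be moved*. If the answer is small, one may hope that the result is still random enough to protect itself.

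**Our results.** The answer is governed by

$$\kappa=\frac{d^2}{2\epsilon^2m},$$

which is roughly the expected number of colliding pairs when $d/\epsilon$ keys are hashed to $m$ buckets. Below, $o(1)$ refers to the limit $d\to\infty$, $\epsilon^2m/d\to\infty$, and is uniform in $n$ and $\epsilon\in(0,1)$.

- **Few learned positions:** moving at most $(1+o(1))\kappa$ entries in expectation repairs a classical sketch for any given subspace. No value is changed (Theorem 3.1).
- **Worst-case guarantees from the same sketch:** the repaired sketch is unbiased, and all its second moments are at most $1+o(1)$ times the classical ones (Theorem 3.3). Its guarantee degrades gradually with the prediction error (Theorem 3.4).
- **A matching lower bound:** on some subspaces $(1-o(1))\kappa$ columns must be changed as $\kappa\to\infty$, even if they may be replaced by arbitrary dense vectors (Theorem 5.1).
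- **An exact birthday law:** the worst-case success probability of classical CountSketch is $\exp(-(1+o(1))\kappa+o(1))$. For fixed $\epsilon,\delta\in(0,1)$, the number of rows needed for failure probability $\delta$ is therefore
$$(1+o(1))\,\frac{d^2}{2\epsilon^2\ln(1/(1-\delta))}\qquad\text{(Theorem 5.2).}$$

For example, given a good prediction of the top $k$ left singular vectors, a $(1+\alpha)$-approximate LRA needs $O(k/\alpha)$ rows and only $O(\alpha k)$ learned positions. Our results are theoretical. The constants in the hypotheses are large, and we have not optimized them.

**Related work.** Indyk et al. (2019) introduced learning the values of a sparse sketch, and Liu et al. (2020) added learning the positions. The closest learned embedding is that of Li et al. (2023). They give a private bucket to every row of leverage score at least $\epsilon/d$, and hash the rest to $\tilde O(d/\epsilon^2)$ buckets. This can require $d^2/\epsilon$ learned positions and as many extra rows. Our bounds make no assumption on the leverage scores. Row selection (Batson et al., 2012) embeds a known subspace with $O(d/\epsilon^2)$ rows, but it discards the other coordinates and so has no guarantee on other inputs.

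CountSketch (Charikar et al., 2002) was shown to be a subspace embedding by Clarkson & Woodruff (2013). The second-moment analysis (Meng & Mahoney, 2013; Nelson & Nguyen, 2013a) bounds its failure probability by $(d^2+d)/(\epsilon^2m)$, which says nothing once $\kappa\ge1/2$. Nelson & Nguyen (2013b) and Li & Liu (2022) proved lower bounds on $m$ that match up to constants for small failure probability. Our hard instance refines their collision arguments. Near-linear dimension is known for incoherent subspaces (Bourgain et al., 2015; Cartis et al., 2021), and for all subspaces with $O(\log(d/\delta)/\epsilon)$ non-zeros per column (Heidary, 2026).

Our potential descends from the barrier method of Batson et al. (2012), its randomized form (Srivastava & Vershynin, 2013), and its variational form (Allen-Zhu et al., 2015). Advancing the barrier by a multiple of each incoming row's outer product, and summing scores through a determinant, are ideas from online row sampling (Cohen et al., 2016). Rebrova & Vershynin (2018) study when local changes repair the norm of an i.i.d. matrix.

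The closest probability estimate is due to Akbas & Sra (2026), who also use a log-determinant barrier. For random signs $x_i$ they show $\Pr[\|\sum_i x_iA_i\|<1]\ge\exp(-C\sum_i\operatorname{tr}A_i^2)$, provided the matrix variance and each $\|A_i\|_F$ are small. The error of CountSketch is quadratic in the columns, and a single collision can exceed the whole error budget. We give a separate, elementary argument, which also determines the constant.

## 2 PRELIMINARIES

**Definition 2.1 (Classical CountSketch).** *Column $t$ of $S_C\in\mathbb R^{m\times n}$ is $\sigma_te_{h^C_t}$, where the signs $\sigma_t\in\{\pm1\}$ and buckets $h^C_t\in[m]$ are uniform and mutually independent.*

**Definition 2.2 (Embedding).** *Let $U\in\mathbb R^{n\times d}$ satisfy $U^\top U\preceq I$. A matrix $S$ is an $\epsilon$-embedding for $U$ if $\|U^\top(S^\top S-I)U\|\le\epsilon$.*

For orthonormal $U$, this says that $\|Sx\|^2=(1\pm\epsilon)\|x\|^2$ on its column space. Allowing $U^\top U\preceq I$ lets us append zero columns.

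**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $A^\dagger$ for the pseudo-inverse, and $A_k$ for a best rank-$k$ approximation of $A$. The rows of $U$ are $u_1^\top,\dots,u_n^\top$. All inputs are independent of the randomness of the sketch.

## 3 FRAMEWORK

The learner is given a predicted subspace, represented by $U$. Section 4.4 shows how to obtain it from samples. A slack parameter $\eta$ controls all lower-order terms. We assume

$$0<\epsilon<1,\qquad 0<\eta\le\tfrac1{20},\qquad d\ge\eta^{-3},\qquad m\ge5000\,\eta^{-10}d/\epsilon^2,\tag{3.1}$$

and set $\gamma=\eta^3$, $\rho=\gamma^2/8$ and $\theta=(1+\gamma)d$.

### SKETCH OPTIMIZATION

We visit the columns in order, and keep each random position unless it would bring the error too close to a barrier.

**The barrier.** Let $S_t$ be the sketch with its first $t$ columns filled in and the others zero. Put

$$W_t=S_tU,\qquad V_t=\sum_{i\le t}u_iu_i^\top,\qquad E_t=\frac{W_t^\top W_t-V_t}{\epsilon},\qquad B_t^\pm(\lambda)=\lambda I+\rho V_t\mp E_t.$$

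The goal is $\|E_n\|\le1$. Define

$$\Phi_t=\min_\lambda\big\{2\theta\lambda-\ln\det B_t^+(\lambda)-\ln\det B_t^-(\lambda)\big\},$$

over those $\lambda$ for which both matrices are positive definite. The objective is strictly convex and tends to infinity at both ends of its domain. Its minimizer $\lambda_t$ therefore satisfies

$$\operatorname{tr}B_t^+(\lambda_t)^{-1}+\operatorname{tr}B_t^-(\lambda_t)^{-1}=2\theta.\tag{3.2}$$

**Safe buckets.** At step $t$, let $w_j^\top$ be row $j$ of $W_{t-1}$, and put

$$C^\pm=B^\pm_{t-1}(\lambda_{t-1})+\rho u_tu_t^\top,\qquad G^\pm=(C^\pm)^{-1},\qquad Y_j=\frac{u_tw_j^\top+w_ju_t^\top}{\epsilon}.$$

Choosing bucket $j$ gives $E_t=E_{t-1}+\sigma_tY_j$. Call $j$ *safe* if

$$-(1-\eta)C\preceq Y_j\preceq(1-\eta)C\quad\text{for both }C\in\{C^+,C^-\}.$$

This test ignores $\sigma_t$, which is what keeps the sketch unbiased. Finally, let

$$a_t=u_t^\top(G^++G^-)u_t,\qquad M_t=\Phi_t-\Phi_0+\rho(1-\gamma)\sum_{i\le t}a_i.$$

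Step $t$ is *active* if $M_0,\dots,M_{t-1}\le\gamma\rho d$. The run *succeeds* if $M_0,\dots,M_n\le\gamma\rho d$.

---

**Algorithm 1** REPAIR

**Require:** $U\in\mathbb R^{n\times d}$; classical sketch $(h^C,\sigma)$; parameters $\epsilon,\eta$

1: **for** $t=1$ to $n$ **do**
2: &emsp; $h_t\leftarrow h_t^C$
3: &emsp; **if** step $t$ is active and $h_t$ is not safe **then** $h_t\leftarrow$ a uniformly random safe bucket
4: &emsp; set column $t$ of $S$ to $\sigma_te_{h_t}$
5: **end for**

---

At an active step, at least $(1-\eta)m$ buckets are safe (Lemma A.2). A step therefore costs two $d\times d$ eigendecompositions, the solution of the scalar equation (3.2), and $O(1)$ expected safety tests. There is no search over all $m$ positions.

**Theorem 3.1 (Repair).** *Assume (3.1) and $U^\top U\preceq I$, and put $\Lambda=(1+64\eta)\kappa$. The output $S$ of Algorithm 1 is an $\epsilon$-embedding for $U$ with probability at least $1-\exp(-\eta^{10}d/8)$. The number $K$ of columns in which $S$ and $S_C$ differ satisfies*

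$$\mathbb EK\le\Lambda,\qquad \mathbb E\,x^K\le e^{(x-1)\Lambda}\quad\text{for all }x\ge1.$$

Thus $K$ obeys the upper-tail Chernoff bounds of a Poisson variable with mean $\Lambda$. Fixing $\eta$ and padding $U$ gives a statement for every dimension.

**Corollary 3.2.** *There is an absolute constant $C_1$ such that the following holds for all $d\ge1$ and $\epsilon,\delta\in(0,1)$. If $m\ge C_1(d+\ln(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$, Algorithm 1, run on $U$ with zero columns appended, gives an $\epsilon$-embedding for $U$ after moving $O(\kappa+\ln(2/\delta))$ entries. For constant $\delta$, $\mathbb EK=O(\kappa)$.*

### LEARNED SKETCH WITH WORST-CASE GUARANTEES

**Theorem 3.3 (Second moments are preserved).** *In the setting of Theorem 3.1, $\mathbb ES^\top S=I$. For every linear map $L$ from symmetric matrices to a Euclidean space,*

$$\mathbb E\|L(S^\top S-I)\|^2\le\frac1{1-\eta}\,\mathbb E\|L(S_C^\top S_C-I)\|^2.$$

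*In particular, for all matrices $A,B$ with $n$ rows,*

$$\mathbb E\|A^\top(S^\top S-I)B\|_F^2\le\frac3m\|A\|_F^2\|B\|_F^2.\tag{3.3}$$

The standard subspace embedding, affine embedding and matrix product guarantees of CountSketch follow from such second moments by Markov's inequality. They all hold for $S$, however wrong the prediction is, with failure bounds larger by a factor of at most $1/(1-\eta)$.

Between perfect and useless predictions, we measure the error of $U$ on an orthonormal $Q\in\mathbb R^{n\times k}$ by

$$\Delta(Q)=\|(I-UU^\top)Q\|_F^2\in[0,k].$$

**Theorem 3.4 (Imperfect predictions).** *Let $U$ be orthonormal and let $S$ be the sketch of Corollary 3.2. Then $S$ is a $2\epsilon$-embedding for $Q$ except with probability at most $\delta+12k\Delta(Q)/(\epsilon^2m)$.*

For $k=d$ and constant failure probability, this requires $O(d(1+\Delta)/\epsilon^2)$ rows. The bound runs from the Gaussian dimension at $\Delta=0$ to the classical one at $\Delta=d$.

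## 4 INSTANTIATIONS

In this section $U$ is orthonormal, and $S$ is the sketch of Corollary 3.2 with $\epsilon=1/4$ and $\delta=0.01$. This requires only that $m$ be at least a constant multiple of $d$. For $\alpha\in(0,1)$ and an orthonormal $Q$ with $k$ columns, define

$$f(Q)=\min\Big\{0.01+\frac{192\,k\Delta(Q)}m,\ \frac{12k^2}m\Big\}+\frac{12k}{\alpha m}.$$

The second term of the minimum does not depend on the prediction.

### 4.1 LEAST-SQUARES REGRESSION

**Theorem 4.1.** *Let $Q$ be an orthonormal basis for the column space of $A$, and let $B$ be arbitrary. With probability at least $1-f(Q)$,*

$$\|A(SA)^\dagger SB-B\|_F^2\le(1+\alpha)\min_X\|AX-B\|_F^2.$$

### 4.2 LOW-RANK APPROXIMATION

**Theorem 4.2.** *Let $Q$ hold the top $k$ left singular vectors of $A$. With probability at least $1-f(Q)$, some $X$ of rank at most $k$, with rows in the row space of $SA$, satisfies $\|A-X\|_F^2\le(1+\alpha)\|A-A_k\|_F^2$.*

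Nothing about the tail $A-A_k$ has to be predicted. If $d=k$ and $\Delta(Q)=O(1)$, then $m=\Theta(k/\alpha)$ suffices, and $O(\alpha k)$ entries are moved in expectation.

### 4.3 $k$-MEANS CLUSTERING

**Theorem 4.3.** *Let $Q$ hold the top $\lceil k/\alpha\rceil\le n$ left singular vectors of $A$, and let $P$ project onto the row space of $SA$. With probability at least $1-f(Q)$, every optimal $k$-means partition of the rows of $AP$ is a $(1+2\alpha)$-approximation for $A$.*

### 4.4 LEARNING THE PREDICTION

Suppose inputs are drawn from an arbitrary distribution, so that $Q\in\mathbb R^{n\times k}$ is random. Let $\Delta_d$ be the sum of all but the $d$ largest eigenvalues of $\mathbb E\,QQ^\top$.

**Theorem 4.4.** *Let $U$ hold the top $d$ eigenvectors of $\frac1N\sum_iQ_iQ_i^\top$, for $N\ge2dk$ independent samples. If $m\ge C_2(d+k\Delta_d+k/\alpha)$, where $C_2$ is an absolute constant, then $\mathbb Ef(Q)\le0.1$ over the samples and a fresh input. The expected number of learned positions is $O(d^2/m)$.*

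## 5 OPTIMALITY

Let $K^*$ be the least number of columns of $S_C$ that must be replaced, by arbitrary vectors of $\mathbb R^m$, to obtain an $\epsilon$-embedding for $U$. The replacements may depend on all of $S_C$ and $U$.

**Theorem 5.1 (Lower bound).** *Assume (3.1). There is an orthonormal $U\in\mathbb R^{n\times d}$ with $n\le d/\epsilon$ such that, for all $x\in[0,1]$ (with $0^0=1$),*

$$\mathbb E\,x^{K^*}\le e^{-(1-x)(1-10\eta)\kappa}+e^{-\eta^2d/2}.$$

*In particular, $\Pr[K^*\le(1-12\eta)\kappa]\le2e^{-\eta^2\kappa}$.*

So neither learning the values nor seeing the whole sketch in advance improves the leading constant of Algorithm 1 in the worst case.

Now let $p(d,\epsilon,m)$ be the infimum, over all $n$ and all orthonormal $U\in\mathbb R^{n\times d}$, of the probability that the *classical* sketch is an $\epsilon$-embedding for $U$.

**Theorem 5.2 (Birthday law).** *Under (3.1),*

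$$\big(1-e^{-\eta^{10}d/8}\big)\,e^{-(1+70\eta)\kappa}\ \le\ p(d,\epsilon,m)\ \le\ \big(1+e^{-\eta^2d/4}\big)\,e^{-(1-10\eta)\kappa}.$$

*Hence $-\ln p=(1+o(1))\kappa+o(1)$ whenever $d\to\infty$ and $\epsilon^2m/d\to\infty$. For fixed $\epsilon,\delta\in(0,1)$ and $d\to\infty$, the least $m$ with $p\ge1-\delta$ is $(1+o(1))\,d^2/\big(2\epsilon^2\ln\frac1{1-\delta}\big)$.*

**Remark 5.3.** The simplest learner draws classical sketches until one works. In the worst case it needs $\exp((1+o(1))\kappa)$ draws in expectation as $\kappa\to\infty$. Algorithm 1 instead redraws about $\kappa$ columns of a single sketch.

## A APPENDIX

### A.1 CORRESPONDING TO SECTION 3: SKETCH OPTIMIZATION

Write $\mu=d/(\epsilon^2m)$, so that $\mu\le\eta^{10}/5000$. We first show that small $M_t$ controls the error, then that $M_t$ stays small, and finally count the unsafe buckets.

**Lemma A.1.** *If $M_t\le\gamma\rho d$, then*

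*(a) $\lambda_t+\rho<1$, $\|E_t\|<1$ and $W_t^\top W_t\preceq2I$;*

*(b) $\sum_{i\le t}a_i\le2\operatorname{tr}V_t+6\gamma d$.*

*Proof:* The $2d$ eigenvalues of $B_t^\pm(\lambda_t)$ are positive and have mean $\lambda_t+\rho\operatorname{tr}V_t/d$. Let $x$ be $1+\gamma$ times this mean. Since $\Phi_0=2d(1+\ln(1+\gamma))$, the AM–GM inequality gives

$$\gamma\rho d\ge M_t\ge2d(x-1-\ln x)-2(1+\gamma)\rho\operatorname{tr}V_t+\rho(1-\gamma)\sum_{i\le t}a_i.\tag{A.1}$$

Dropping the non-negative first term and using $\operatorname{tr}V_t\le d$, we get $\sum_{i\le t}a_i\le2\operatorname{tr}V_t+5\gamma d/(1-\gamma)$. This proves (b).

Dropping the last term instead gives $x-1-\ln x\le2\rho=\gamma^2/4$. If $\lambda_t+\rho\ge1$, then $x\ge(1+\gamma)(1-\rho)\ge1+0.9\gamma$. This would give $x-1-\ln x\ge(0.9\gamma)^2/3>\gamma^2/4$, a contradiction. Hence $0\prec B_t^\pm(\lambda_t)\preceq I\mp E_t$. So $\|E_t\|<1$ and $W_t^\top W_t=V_t+\epsilon E_t\preceq2I$. $\square$

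Fix an active step $t$, and write $W=W_{t-1}$ and $u=u_t$. Define

$$a^\pm=u^\top G^\pm u,\qquad b_j^\pm=\frac{w_j^\top G^\pm w_j}{\epsilon^2},\qquad c_j^\pm=\frac{u^\top G^\pm w_j}{\epsilon},\qquad Z_j^\pm=(G^\pm)^{1/2}Y_j(G^\pm)^{1/2}.$$

For either superscript, the non-zero eigenvalues of $Z_j$ are among $c_j+\sqrt{ab_j}$ and $c_j-\sqrt{ab_j}$. Thus

$$j\text{ is safe}\iff\|Z_j^\pm\|=\sqrt{a^\pm b_j^\pm}+|c_j^\pm|\le1-\eta\ \text{ for both superscripts}.\tag{A.2}$$

By (3.2) and the matrix determinant lemma,

$$\operatorname{tr}G^++\operatorname{tr}G^-\le2\theta,\qquad\det B_{t-1}^\pm(\lambda_{t-1})=(1-\rho a^\pm)\det C^\pm.\tag{A.3}$$

In particular $a_t=a^++a^-<2/\rho$. Let $q_t$ be the fraction of unsafe buckets, and set $q_t=0$ at inactive steps.

**Lemma A.2.** *We always have $q_t\le\eta$. The run succeeds with probability at least $1-\exp(-\eta^{10}d/8)$.*

*Proof:* At an active step, let $z_j=\|Z_j^+\|_F^2+\|Z_j^-\|_F^2$. By Cauchy–Schwarz, $\|Z_j^\pm\|_F^2\le4a^\pm b_j^\pm$. By Lemma A.1(a) and (A.3),

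$$\sum_jb_j^\pm=\frac{\operatorname{tr}(G^\pm W^\top W)}{\epsilon^2}\le\frac{4\theta}{\epsilon^2}\le\frac{5d}{\epsilon^2},\qquad\text{so}\qquad\frac1m\sum_jz_j\le20\mu a_t.\tag{A.4}$$

An unsafe bucket has $z_j>1/2$. Hence $q_t\le40\mu a_t\le80\mu/\rho\le\eta$.

Given the past, $j=h_t$ is uniform on the safe buckets and $\sigma_t$ is an independent uniform sign. We have $B_t^\pm(\lambda_{t-1})=C^\pm\mp\sigma_tY_j\succ0$, so $\lambda_{t-1}$ is feasible in the definition of $\Phi_t$. By (A.3),

$$\Phi_t-\Phi_{t-1}\le\sum_\pm\Big(\ln(1-\rho a^\pm)-\ln\det(I\mp\sigma_tZ_j^\pm)\Big).$$

For $|y|\le1-\eta$ we have $-\ln(1-y)\le y+y^2/(2\eta)$. With $\xi_j=\operatorname{tr}Z_j^+-\operatorname{tr}Z_j^-$, this gives

$$M_t-M_{t-1}\le-\gamma\rho a_t+\sigma_t\xi_j+\frac{z_j}{2\eta}.$$

The two matrices $Z_j^\pm$ have at most four non-zero eigenvalues in total. Hence $\xi_j^2\le4z_j$, and $z_j\le4$ for safe $j$. Therefore

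$$\mathbb E_{\sigma_t}\,e^{\eta\sigma_t\xi_j+z_j/2}\le e^{2\eta^2z_j+z_j/2}\le e^{z_j}\le1+14z_j.$$

At least half of the buckets are safe, so (A.4) yields

$$\mathbb E\big[e^{\eta(M_t-M_{t-1})}\mid\text{past}\big]\le e^{-\eta\gamma\rho a_t}(1+560\mu a_t)\le1,$$

where we used $560\mu\le\eta^{10}/8=\eta\gamma\rho$. Thus $e^{\eta M_t}$, stopped when $M_t$ first exceeds $\gamma\rho d$, is a supermartingale starting at $1$. Markov's inequality bounds the probability of stopping by $e^{-\eta\gamma\rho d}$. $\square$

The bound $q_t\le40\mu a_t$ already has the right order. To obtain the constant, we show that one matrix close to the identity dominates both $G^+$ and $G^-$.

**Lemma A.3.** *At an active step, let $X=G^++G^--2I$ and $\hat G=(1+\eta)I+X/\eta$. Then*

$$X\succeq0,\qquad\operatorname{tr}X\le2\gamma d,\qquad G^\pm\preceq\hat G,\qquad\operatorname{tr}(\hat GW^\top W)\le\operatorname{tr}V_{t-1}+3\eta d.$$

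*Proof:* The bound on $\operatorname{tr}X$ is (A.3). By Lemma A.1(a), $C^++C^-=2(\lambda_{t-1}I+\rho V_t)\preceq2I$. Write $C^+=I-H$. Then $0\prec C^-\preceq I+H$, so $\|H\|<1$ and

$$X\succeq(I-H)^{-1}+(I+H)^{-1}-2I=2H^2(I-H^2)^{-1}\succeq0.\tag{A.5}$$

For $|y|<1$, the inequality $y\le\eta+y^2/(4\eta)$ gives

$$\frac1{1-y}=1+y+\frac{(1+y)y^2}{1-y^2}\le1+\eta+\frac2\eta\cdot\frac{y^2}{1-y^2}.$$

Applying this to the eigenvalues of $H$ and using (A.5), we get $G^+\preceq\hat G$. Also, (A.5) gives $\|I-C^+\|_F^2\le\gamma d$. Both conclusions hold for the other superscript by symmetry.

Since $E_{t-1}=(C^--C^+)/2$, we have $\|E_{t-1}\|_F\le\sqrt{\gamma d}$, and so $|\operatorname{tr}E_{t-1}|\le\sqrt\gamma\,d\le\eta d$. Using $W^\top W\preceq2I$,

$$\operatorname{tr}(\hat GW^\top W)\le(1+\eta)(\operatorname{tr}V_{t-1}+\eta d)+4\gamma d/\eta\le\operatorname{tr}V_{t-1}+3\eta d.\qquad\square$$

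**Lemma A.4.** *On every run, $\sum_tq_t\le\Lambda$.*

*Proof:* At an active step, put $\tau_t=\|u_t\|^2\le1$ and $\chi_t=a_t-2\tau_t=u_t^\top Xu_t$. Then $0\le\chi_t\le2\gamma d$, and

$$\hat a_t:=u_t^\top\hat Gu_t=(1+\eta)\tau_t+\chi_t/\eta.$$

By (A.2) and Lemma A.3, an unsafe bucket $j$ satisfies

$$\hat a_t\,w_j^\top\hat Gw_j>(1-2\eta)^2\epsilon^2\qquad\text{or}\qquad(c_j^+)^2+(c_j^-)^2>\eta^2.$$

Since $d\ge1/\gamma$, we have $\|G^\pm\|\le2+\|X\|\le4\gamma d$. Hence

$$\sum_j(c_j^\pm)^2=\frac{\|WG^\pm u\|^2}{\epsilon^2}\le\frac{2\|G^\pm\|a^\pm}{\epsilon^2}\le\frac{8\gamma d\,a^\pm}{\epsilon^2}.$$

Counting both kinds of unsafe bucket by Markov's inequality gives

$$\epsilon^2m\,q_t\le\frac{\hat a_t(\operatorname{tr}V_{t-1}+3\eta d)}{(1-2\eta)^2}+8\eta d\,a_t.\tag{A.6}$$

Let $T$ be the last active step. Lemma A.1(b) at time $T-1$, together with $\chi_T\le2\gamma d$, gives $\sum_{t\le T}\chi_t\le8\gamma d$. It follows that $\sum_{t\le T}a_t\le3d$. Moreover,

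$$\sum_t\tau_t\operatorname{tr}V_{t-1}=\sum_{i<t}\tau_i\tau_t\le d^2/2,$$

which is the source of the leading constant. Summing (A.6), and using $\eta\le1/20$ and $(1-2\eta)^{-2}\le1+5\eta$,

$$\frac{\epsilon^2m}{d^2}\sum_tq_t\le(1+5\eta)\Big[(1+\eta)\big(\tfrac12+3\eta\big)+8\eta^2(1+3\eta)\Big]+24\eta\le\tfrac12+32\eta.\qquad\square$$

*Proof of* **Theorem 3.1.** The embedding claim follows from Lemmas A.1(a) and A.2. Given the past, column $t$ is moved with probability $q_t$, so $\mathbb EK\le\Lambda$ by Lemma A.4. Let $K_t$ count the moves up to step $t$. Since $1+(x-1)q\le e^{(x-1)q}$, the process $x^{K_t}\exp(-(x-1)\sum_{i\le t}q_i)$ is a supermartingale. Lemma A.4 now gives the bound on $\mathbb Ex^K$. $\square$

*Proof of* **Corollary 3.2.** Take $\eta=1/20$ and pad $U$ to $d'=d+\lceil8\eta^{-10}\ln(2/\delta)\rceil$ columns. For large $C_1$, (3.1) holds with $d'$ in place of $d$, and the embedding fails with probability at most $\delta/2$. Taking $x=e$ gives $\Pr[K\ge2\Lambda+\ln(2/\delta)]\le\delta/2$. Finally, $\Lambda=O(d'^2/(\epsilon^2m))=O(\kappa+\ln(2/\delta))$. For constant $\delta$ we have $d'=O(d)$, so $\Lambda=O(\kappa)$. $\square$

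### A.2 CORRESPONDING TO SECTION 3: WORST-CASE GUARANTEES

*Proof of* **Theorem 3.3.** Let $s_t=S_{t-1}^\top e_{h_t}$. For every $T\le n$,

$$S_T^\top S_T-\sum_{t\le T}e_te_t^\top=\sum_{t\le T}\sigma_t(e_ts_t^\top+s_te_t^\top).$$

The sign $\sigma_t$ is independent of the past and of $h_t$, so the summands are martingale differences. Hence $\mathbb ES_T^\top S_T=\sum_{t\le T}e_te_t^\top$, and

$$\mathbb E\|L(S^\top S-I)\|^2=\sum_t\mathbb E\,\psi_t(s_t),\qquad\text{where }\psi_t(s)=\|L(e_ts^\top+se_t^\top)\|^2.$$

Each $\psi_t$ is a non-negative quadratic form, so $\sum_j\psi_t(S_{t-1}^\top e_j)$ is linear in $S_{t-1}^\top S_{t-1}$. By Lemma A.2, every bucket has conditional probability at most $1/((1-\eta)m)$. Thus

$$\mathbb E\,\psi_t(s_t)\le\frac1{(1-\eta)m}\,\mathbb E\sum_j\psi_t(S_{t-1}^\top e_j)=\frac1{(1-\eta)m}\sum_{i<t}\psi_t(e_i).$$

For $S_C$, the same computation is an equality without the factor $1/(1-\eta)$. This proves the comparison.

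For $L(\Gamma)=A^\top\Gamma B$, let $A^{(i)},B^{(i)}$ denote rows. Then $\psi_t(e_i)\le2\|A^{(t)}\|^2\|B^{(i)}\|^2+2\|A^{(i)}\|^2\|B^{(t)}\|^2$. Summing over $i<t$ gives (3.3). $\square$

*Proof of* **Theorem 3.4.** Let $\Gamma=S^\top S-I$, $Q_\parallel=UU^\top Q$ and $Q_\perp=Q-Q_\parallel$. Then

$$Q^\top\Gamma Q=Q_\parallel^\top\Gamma Q_\parallel+\big(Q_\perp^\top\Gamma Q+Q_\parallel^\top\Gamma Q_\perp\big).$$

The first term has norm at most $\epsilon$ except with probability $\delta$. By (3.3), the bracket has expected squared Frobenius norm at most $12k\Delta(Q)/m$. Apply Markov's inequality. $\square$

### A.3 CORRESPONDING TO SECTION 4: INSTANTIATIONS

The reductions for regression and LRA follow Sarlós (2006), and the one for $k$-means follows Cohen et al. (2015).

*Proof of* **Theorems 4.1 and 4.2.** By Theorem 3.4 and (3.3), the minimum in $f(Q)$ bounds the probability that $\|Q^\top\Gamma Q\|>1/2$. Let $R=(I-QQ^\top)B$. Outside that event, the excess regression cost is

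$$\|(Q^\top S^\top SQ)^{-1}Q^\top\Gamma R\|_F^2\le4\|Q^\top\Gamma R\|_F^2.$$

By (3.3), the right side exceeds $\alpha\|R\|_F^2$ with probability at most $12k/(\alpha m)$. For LRA, apply this to the regression of $A$ on $Q$, and take $X=Q(SQ)^\dagger SA$. $\square$

*Proof of* **Theorem 4.3.** Let $\ell=\lceil k/\alpha\rceil$. On the event of Theorem 4.2, there is a projection $P'\preceq P$ of rank at most $\ell$ such that $R=A(I-P')$ satisfies $\|R\|_F^2\le(1+\alpha)\|A-A_\ell\|_F^2$.

A partition has cost $\|(I-\Pi)A\|_F^2$, where $\Pi$ projects onto the span of its cluster indicators. This cost equals

$$\|(I-\Pi)AP\|_F^2+\|A(I-P)\|_F^2-\|\Pi A(I-P)\|_F^2.$$

So minimizing the first term loses at most the largest possible value of the last. Since $A-(I-\Pi)R$ has rank at most $\ell+k$,

$$\|\Pi A(I-P)\|_F^2\le\|\Pi R\|_F^2\le(1+\alpha)\|A-A_\ell\|_F^2-\|A-A_{\ell+k}\|_F^2\le\Big(\alpha+\frac k\ell\Big)\|A-A_k\|_F^2.$$

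The optimal clustering cost is at least $\|A-A_k\|_F^2$, which finishes the proof. $\square$

*Proof of* **Theorem 4.4.** Let $\Sigma=\mathbb EQQ^\top$, and let $\hat\Sigma$ be the empirical mean. Let $P$ and $\hat P$ project onto their top $d$ eigenvectors. Since $\operatorname{tr}((P-\hat P)\hat\Sigma)\le0$,

$$\mathbb E_Q\Delta(Q)-\Delta_d=\operatorname{tr}((P-\hat P)\Sigma)\le\sqrt{2d}\,\|\Sigma-\hat\Sigma\|_F.$$

We have $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le k/N$, so $\mathbb E\Delta(Q)\le\Delta_d+1$. Substitute this into $f$. The number of moves is bounded by Corollary 3.2. $\square$

### A.4 CORRESPONDING TO SECTION 5: OPTIMALITY

*Proof of* **Theorem 5.1.**

**The subspace.** Let $g=\lceil1/\eta\rceil$, $r=\lceil g/\epsilon\rceil-1$ and $J=\lfloor d/g\rfloor$. From (3.1),

$$r\ge g,\qquad\frac gr>\epsilon,\qquad Jr\ge\frac{(1-\eta)^2d}\epsilon,\qquad J\ge\frac{\eta d}2\ge\frac1\eta,\qquad\beta:=\frac{Jr^2}m\le g\mu\le\frac\eta{e^2}.$$

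By the Schur–Horn theorem, some rank-$g$ orthogonal projection on $\mathbb R^r$ has constant diagonal. So there is an orthonormal $F\in\mathbb R^{r\times g}$ whose rows all have squared norm $g/r$. Let $U$ be block diagonal, with $J$ copies of $F$ and an identity block of size $d-Jg$. We ignore the identity block.

**Disjoint obstructions.** Reveal the buckets of the $Jr$ coordinates in order, block by block. A revealed block is *clean* as long as none of its coordinates shares a bucket with another revealed coordinate. Block $i$ *hits* if exactly one of its coordinates lands in a bucket used by earlier blocks, and that bucket belongs to a block $i'$ that was clean just before block $i$. Let $\nu$ be the number of hits.

Neither block is clean after a hit, so the $\nu$ pairs $(i,i')$ are disjoint. Exactly one coordinate of block $i$ collides with one of block $i'$. The $(i,i')$ block of $U^\top(S_C^\top S_C-I)U$ is therefore, up to sign, the outer product of two rows of $F$. Its norm is $g/r>\epsilon$, and it depends only on the $2r$ sketch columns of these two blocks. One of those columns must be changed. Hence $K^*\ge\nu$.

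**Counting hits.** Suppose $n_i$ blocks are clean just before block $i$. Then block $i$ hits with conditional probability at least

$$r\cdot\frac{n_ir}m\Big(1-\frac{Jr}m\Big)^{r-1}\ge(1-\beta)\frac{n_ir^2}m=:\pi_i.$$

Conditioning block by block gives, for $x\in[0,1]$,

$$\mathbb E\Big[x^\nu\exp\Big((1-x)\sum_i\pi_i\Big)\Big]\le1.\tag{A.7}$$

Let $D$ count the coordinates that land in an already occupied bucket. It is stochastically dominated by a $\mathrm{Binomial}(Jr,Jr/m)$ variable, whose mean is $\beta J$. So

$$\Pr[D\ge\eta J]\le(e\beta/\eta)^{\eta J}\le e^{-\eta J}\le e^{-\eta^2d/2}.$$

Each such coordinate spoils at most two clean blocks. On the event $D<\eta J$, we therefore have

$$\sum_in_i\ge\frac{J(J-1)}2-2\eta J^2\ge(1-5\eta)\frac{J^2}2,\qquad\sum_i\pi_i\ge(1-\eta)^5(1-5\eta)\kappa\ge(1-10\eta)\kappa.$$

Together with (A.7), this proves the first claim.

For the second, take $x=1-\eta$ and apply Markov's inequality. Since $(1-\eta)^{-(1-12\eta)\kappa}\le e^{\eta(1-11\eta)\kappa}$,

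$$\Pr[K^*\le(1-12\eta)\kappa]\le e^{-\eta^2\kappa}+e^{\eta\kappa-\eta^2d/2}\le2e^{-\eta^2\kappa}.$$

The last step uses $\kappa=\mu d/2\le\eta^2d/4$. $\square$

*Proof of* **Theorem 5.2.** The upper bound is Theorem 5.1 with $x=0$, again using $\kappa\le\eta^2d/4$.

For the lower bound, fix $U$. The numbers $q_t$ and the success of a run are functions of the output of Algorithm 1. If $s$ is a possible output of a successful run, then

$$\Pr[S=s]=\prod_t\frac1{2m(1-q_t(s))}.$$

By Lemmas A.2 and A.4,

$$\Pr[S_C=s]=(2m)^{-n}=\Pr[S=s]\prod_t(1-q_t(s))\ge\Pr[S=s]\,e^{-\Lambda/(1-\eta)}.$$

Every such $s$ is an $\epsilon$-embedding. Summing over them, and using Lemma A.2 and $\Lambda/(1-\eta)\le(1+70\eta)\kappa$, proves the lower bound. Since $\eta$ can be arbitrarily small, the asymptotic formula for $-\ln p$ follows.

Finally, fix $\epsilon,\delta,\zeta\in(0,1)$, and let $m^*=d^2/(2\epsilon^2\ln\frac1{1-\delta})$. The formula gives $p\ge1-\delta$ at $m=\lceil(1+\zeta)m^*\rceil$ for large $d$. For $m<d$ we have $p=0$. For $d\le m\le(1-\zeta)m^*$, let

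$$d'=\Big\lfloor d\sqrt{m/((1-\zeta)m^*)}\Big\rfloor\le d.$$

Every $d'$-dimensional subspace extends to a $d$-dimensional one, so $p(d,\epsilon,m)\le p(d',\epsilon,m)$. Since $d'=\Theta(\sqrt m)$, the formula applies to $d'$, uniformly over this range of $m$. It gives $p(d',\epsilon,m)\to(1-\delta)^{1/(1-\zeta)}<1-\delta$. As $\zeta$ is arbitrary, the least sufficient $m$ is $(1+o(1))m^*$. $\square$
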